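# Billing Reports Suffice: Near-Minimax Model-free Tracking of Bid Plans in Drifting Markets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An automated bidder has to follow a spending plan and respect cost-per-action caps, yet it observes the market only through periodic billing totals. We determine the cost of this restriction. There are $T$ second-price auctions, $K$ equal billing periods and $d$ constraints. Impressions are independent and have bounded outcomes. Their distribution in each period is fixed in advance, unknown, and not assumed smooth. Between periods, the market's dual function moves by at most $\delta$, except for $S$ arbitrary shocks. The loss is the value shortfall against each period's best plan-following rule, plus a fixed linear penalty on violations. Up to a factor polynomial in $d$ and $\log T$, the minimax loss is

$$\sqrt T+\frac TK\sqrt{1+S}+T\min\{\delta,K^{-1/2}\}.$$

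Existing gradient and PID guarantees give $T/\sqrt K$ with one update per report. Our controller uses no auction logs and knows neither $S$ nor $\delta$. It randomizes the standard bid formula and learns the shape of the randomization from the reports. The lower bound needs only a budget constraint, and holds even if each period's distribution is revealed when the period ends.

**CCS CONCEPTS**

• **Information systems** → **Computational advertising**; • **Theory of computation** → *Online learning algorithms.*

**KEYWORDS**

Bid optimization, budget pacing, aggregated feedback, adaptive control, minimax regret

## 1 INTRODUCTION

Advertising platforms bid on behalf of their advertisers in a very large number of auctions every day. Costs and clicks, however, are tallied only every few minutes, and the bidding strategy has to be steered from these tallies.

### 1.1 Overview

The receding horizon method of [1] has two cycles. An optimization cycle turns auction logs into a reference plan. A tracking cycle reads the billing reports and adjusts the parameters of a bid formula, one per constraint. The tracker is a linear-quadratic regulator whose gain matrix comes from fitted densities. Its optimality concerns the linearized model, and it gives no bound on the value lost in the actual market.

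We ask how much value the best possible tracker must lose. There are three difficulties.

- **(C1) Aggregated feedback.** A report gives one total per constraint. It does not say what other bids would have earned.
- **(C2) Discontinuous response.** Spend can jump in one direction of the parameter space and be flat in another. A gain matrix need not exist.
- **(C3) Moving markets.** A tiny price change can carry a jump past the current parameters and completely change the next report.

Dual gradient and PID analyses [3, 4, 15] tolerate these difficulties by treating each report as adversarial. With $K$ reports, they give a loss of order $T/\sqrt K$ however calm the market is.

### 1.2 Preview of Our Work and Contributions

Our controller has three parts.

- (a) **Shaped dither.** Every auction uses parameters drawn from a Gaussian. Its covariance is adapted until the averaged response has approximately identity gain in the Gaussian's own coordinates.
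- (b) **Two error stores.** Errors that are cheap to undo are cancelled directly. The remainder moves a slowly changing anchor.
- (c) **Self-testing.** The controller checks its own measurements and restarts near the anchor when a check fails.

Our contributions concern the model of Section 2: independent bounded impressions, distributions fixed in advance, and a plan-following benchmark.

- (a) **Upper bound** (Theorem 5.2). One controller attains the rates in Table 1 for all $S$ and $\delta$ simultaneously, with high probability and at all times.
- (b) **Constraint maintenance** (Theorem 5.3). Under a strict feasibility margin, the same bound holds for each violation separately. If the penalty weight is large enough, the budget can be kept exactly.
- (c) **Lower bound** (Theorem 5.4). Each term is necessary, even with complete knowledge of all past periods. In the minimax sense, and up to our polynomial factor, billing totals are therefore as useful as the past distributions.

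**Table 1: Loss for a fixed penalty weight, up to factors polynomial in $d$ and $\log T$.**

| Market | Gradient or PID guarantee | This paper (tight) |
|---|---|---|
| Stationary | $T/\sqrt K$ | $\sqrt T+T/K$ |
| $S$ shocks | $T/\sqrt K$ | $\sqrt T+(T/K)\sqrt{1+S}$ |
| Drift $\delta\le K^{-1/2}$ | $T/\sqrt K$ | $\sqrt T+T/K+T\delta$ |

For example, let $K=\sqrt T$ and $\delta=1/K$, so that the market can change by a constant over the day. The exponent of $T$ then falls from $3/4$ to $1/2$. Our polynomial factor has high degree, so the results identify the rates and do not supply practical constants.

Section 2 states the problem, and Section 3 studies the dithered response. Section 4 presents the controller, and Section 5 gives its performance. Section 6 discusses related works and Section 7 concludes. All proofs are in Appendix A.

## 2 PROBLEM FORMULATION

### 2.1 Notations

**Table 2: Notations**

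| Notation | Description |
|---|---|
| $T=nK\ge2$ | **Auction scale**: $K$ periods of $n$ auctions. |
| $d$ | **Number of constraints**: one budget and $d-1$ cost-per-action (CPA) caps $C_j$. |
| $\rho_k\in[0,1]$ | **Planned spend** per auction in period $k$. The budget is $B=n\sum_k\rho_k$. |
| $v,\ v_j$ | **Expected value** and **expected actions** of an impression. |
| $p^{\rm CTR}>0,\ w$ | **Click-through rate** and **winning price** per click. |
| $L\ge1$ | **Penalty** per unit of violation. |
| $\Lambda,\ \Pi$ | The cube $[0,1]^d$ and the Euclidean projection onto it. |
| $\lvert\cdot\rvert,\ \lVert\cdot\rVert$ | Euclidean (or Frobenius) norm, and operator norm. |

### 2.2 Problem of Interest

Auctions are independent, and those of period $k$ have a common law $P_k$. The laws are unknown and fixed in advance. The bidder sees $(v,v_1,\dots,v_{d-1},p^{\rm CTR})$, but not $w$, and then bids or abstains. A bid of at least $w$ wins.

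Given the impression, a win produces a value, a cost and action counts with means $v$, $p^{\rm CTR}w$ and $v_j$. Otherwise all are zero. The realized value $V_t$, the cost, and each $C_j\cdot\text{actions}_j$ lie in $[0,1]$. The **excess** of auction $t$ in period $k$ is

$$a_t=(\text{cost}-\rho_k,\ \text{cost}-C_1\,\text{actions}_1,\ \dots,\ \text{cost}-C_{d-1}\,\text{actions}_{d-1})\in[-1,1]^d .$$

The only feedback is the average excess $\bar a_k$ of each period, reported when the period ends.

Let $\mathrm{OPT}_k$ be the best expected value per auction under $P_k$ among randomized rules with $\mathbb E a\le0$. These rules may use the whole impression, including $w$. With $k(i)$ the period of auction $i$, define

$$\mathrm{Loss}(t)=\sum_{i\le t}\big(\mathrm{OPT}_{k(i)}-V_i\big)+L\,\Big\|\Big(\sum_{i\le t}a_i\Big)^+\Big\|_1. \tag{1}$$

This is the spending-plan benchmark of [15], with CPA caps added. If $P_k$ and $\rho_k$ are constant, it bounds the expected value of every policy that meets the day's constraints in expectation.

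We use the bid formula of [1, 17], with multipliers $Lx$ for $x\in\Lambda$:

$$b(x)=\frac{v+L\sum_{j<d}x_{j+1}C_jv_j}{L\,p^{\rm CTR}\,\|x\|_1},\qquad b(0)=\infty. \tag{2}$$

Put $q_1=p^{\rm CTR}w$ and $q_{j+1}=q_1-C_jv_j$. The bid wins exactly when $v\ge Lx\cdot q$. The **dual function** of period $k$ is

$$f_k(x)=\rho_kx_1+\mathbb E\,(v/L-x\cdot q)^+,\qquad x\in\mathbb R^d .$$

It is convex, with subgradient $\nabla f_k(x)=\rho_ke_1-\mathbb E[q\mathbf 1\{v\ge Lx\cdot q\}]\in[-1,1]^d$. We call any convex function with subgradients in $[-1,1]^d$ a **market function**.

Under (2), the expected value is $L(f_k(x)-x\cdot\nabla f_k(x))$. Weak duality gives $\mathrm{OPT}_k\le Lf_k(x)$. Hence

$$\mathbb E a=-\nabla f_k(x),\qquad \mathrm{OPT}_k-\mathbb EV\le L\,x\cdot\nabla f_k(x). \tag{3}$$

Market fluctuation is measured by

$$\delta_k=\max_{x\in\Lambda}|f_k(x)-f_{k-1}(x)|,\qquad S(\delta)=\#\{2\le k\le K:\delta_k>\delta\}.$$

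The drift $\delta_k$ is at most $|\rho_k-\rho_{k-1}|$ plus the $\ell_1$-Wasserstein distance between the two laws of $(v,q)$. Thus a slight shift of all prices is a small drift, even if it changes the spend at a fixed bid by a constant.

## 3 STRUCTURE OF THE DITHERED RESPONSE

### 3.1 Controller States

Let $\ell=\lceil c_0(d+\log T)\rceil$, where $c_0$ is a sufficiently large absolute constant. Set

$$\varepsilon=\ell^{-3},\quad h=\ell^{-10},\quad \tau=\ell^{-13},\quad\theta=\ell^{-24},\quad\omega_0=\ell^{25},\quad\kappa=(\ell T)^{200}.$$

The controller keeps a guess $R\in[R_0,2\sqrt K]$ of the market's difficulty, where $R_0=\max\{1,\sqrt{K/n}\}$. The guess determines

$$\eta=\frac{\ell^{-28}}R,\qquad\omega_{\min}=\frac{\omega_0R}{2\sqrt K}.$$

These choices give

$$\eta\omega_0\le\ell^{-3},\qquad \frac{\omega_0}{2\sqrt n}\le\omega_{\min}\le\omega_0,\qquad\eta\omega_{\min}^2=\frac{\ell^{22}R}{4K}. \tag{4}$$

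A **state** consists of a mean $m\in\mathbb R^d$, an invertible dither matrix $A$, an anchor $y\in\Lambda$, a backlog $Q\in\mathbb R^d$ and a scale $\omega\ge\omega_{\min}$. We write

$$r=\eta\omega^2,\quad p=\frac{m-y}\eta,\quad W(x)=\kappa\,\mathrm{dist}_1(x,\Lambda),\quad\psi_y(x)=W(x)+\frac{|x-y|^2}{2\eta}.$$

Here $\mathrm{dist}_1$ is the $\ell_1$ distance. The function $\psi_y$ is known to the controller. It keeps the parameters inside the cube and near the anchor.

Let $z\sim N(0,I)$. For a convex function $\varphi$ and a shift $s\in\mathbb R^d$, define the **response** and the **gain** by

$$g_s(\varphi)=r^{-1}A^\top\mathbb E\nabla\varphi(m+A(s+z)),\qquad H_s(\varphi)=\partial g_s(\varphi)/\partial s\succeq0 .$$

We omit the subscript when $s=0$. The **residual** is the pair $\Gamma(\varphi)=(g(\varphi),H(\varphi)-I)$. With $x=m+A(s+z)$, Gaussian integration by parts gives

$$rg_s=\mathbb E[\varphi(x)z],\qquad rH_s=A^\top\mathbb E[\nabla\varphi(x)z^\top]=\mathbb E[\varphi(x)(zz^\top-I)]. \tag{5}$$

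A state is **tuned** for a market function $f$ if $|\Gamma(f+\psi_y)|\le\varepsilon$. A small shift $s$ then changes the response by approximately $s$, whatever the shape of $f$.

A state is **regular** if the following hold.

- **(R1)** $m\in\Lambda$ and $H(\psi_y)\preceq2I$.
- **(R2)** $|p|\le\ell\omega_0$ and $r\|A^{-1}\|\le\ell^2\omega_0$.
- **(R3)** $|A^\top Q|\le\ell^{-2}r$ and $\omega\le\omega_0$.

Regularity does not involve the market, so the controller can test it.

The **fresh state** at $y$ has $\omega=\omega_0$ and $Q=0$. Its pair $(m,A)$ minimizes $\mathbb E\psi_y(m+Az)-r\log\det A$ over all $m$ and all positive diagonal $A$.

### 3.2 Stability of the Gain

We call a quantity *moderate* if it is at most $(\ell T)^{O(1)}$, with an absolute exponent. It is *negligible* if it is at most $e^{-\ell/10}$ times a moderate quantity. For large $c_0$, every negligible quantity below is less than $(\ell T)^{-100}$. We use $d\le\ell/c_0$ throughout.

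**Lemma 3.1.** *Consider a regular state, and let $\varphi=f+\psi_y$ for a market function $f$.*

*(a) There is a negligible $\nu$ such that, for $|s|\le\ell^{-2}$,*

$$(1-\ell|s|)H-\nu I\preceq H_s\preceq(1+\ell|s|)H+\nu I .$$

*(b) Suppose $|\Gamma|\le\varepsilon$. Let $\tilde\Gamma$ consist of a vector and a symmetric matrix, with $|\tilde\Gamma-\Gamma|\le\ell^{-8}$. Put $(u,U)=-\ell^{-2}\tilde\Gamma$. After $(m,A)$ is replaced by $(m+Au,A(I+U))$, the residual has norm at most $\varepsilon-\ell^{-7}/2$.*

The contraction in (b) does not depend on any smoothness or conditioning of $f$, which resolves (C2).

**Lemma 3.2.** *A state with $\omega\le2\omega_0$ that is tuned for some market function satisfies (R1) and (R2). A fresh state is regular and is tuned for every market function.*

**Lemma 3.3.** *In a regular state, $\|A\|\le\sqrt2\eta\omega$ and $|Q|\le\omega_0$. For $|s|\le\ell^{-2}$ and $x=m+A(s+z)$,*

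$$\mathbb E\big[(1+\|x-m\|_1)^2\mathbf 1\{x\notin\Lambda\}\big]\le(\ell T)^{-40}. \tag{6}$$

*If two market functions differ by at most $(d+2)R/K$ on $\Lambda$, exchanging them changes $g_s(f+\psi_y)$ and $\Gamma(f+\psi_y)$ by at most $\ell^{-21}$.*

The last claim addresses (C3). By (5), the dithered response depends on the values of the dual function, and these move little even when its gradients jump.

## 4 MODEL-FREE TRACKING MECHANISM

Algorithm 1 works in **epochs** of $d+2$ periods. One period measures the response, $d$ periods measure the gain, and one cancels the backlog. A **phase** is a stretch of epochs with the same guess $R$.

---

**Algorithm 1** Dithered tracking (runs until the day ends)

**Input:** $n$, $K$, $L$, the plan and the CPA caps. Set $R=R_0$.

1. **Start a phase.** Take the fresh state at $y=0$ and set $N=0$.
2. **Start an epoch.** Let $s_0=0$, $s_i=he_i$ for $1\le i\le d$, and $s_{d+1}=-A^\top Q/r$. Assign these shifts to the next $d+2$ periods in uniformly random order.
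3. **Bid.** In the period with shift $s_i$, draw a new $z$ for every auction and bid (2) at $X=\Pi(m+A(s_i+z))$. From that period's report $\bar a$, compute
$$\chi_i=-\bar a+\mathbb E\nabla\psi_y(m+A(s_i+z)),\qquad\hat g_i=A^\top\chi_i/r,\qquad p_i=(m+As_i-y)/\eta .$$
4. **Estimate.** Let $\hat H$ have columns $(\hat g_i-\hat g_0)/h$, $1\le i\le d$. Put $\hat\Gamma=(\hat g_0,\hat H-I)$.
5. **Propose.** If $|\hat\Gamma|\le2\varepsilon$, let $u=-\ell^{-2}\hat g_0$ and $U=-\ell^{-2}\big((\hat H+\hat H^\top)/2-I\big)$. Form the candidate
$$m'=m+Au,\quad A'=A(I+U),\quad Q'=Q+\textstyle\sum_i\chi_i,\quad y'=\Pi\big(y+\theta\eta\sum_ip_i\big),$$
$$\omega'=\max\{\omega_{\min},\ (1-\tau)\omega,\ \tau|m'-y'|/\eta\}.$$
6. **Accept or restart.** If a candidate was formed and is regular, accept it. Otherwise let $J=Q-\sum\bar a$, summing over this epoch's reports. Take the fresh state at $y'=\Pi(y-\theta\eta J)$ and increase $N$ by one.
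7. If $N>R^2$, double $R$ and go to Step 1. Otherwise go to Step 2.

---

We assume exact real arithmetic. The state occupies $O(d^2)$ numbers, and a bid takes $O(d^2)$ operations. The Gaussian averages of $\psi_y$ have closed forms, and a fresh state requires $d$ convex minimizations in two variables.

Every state in use is regular and satisfies $\tau|p|\le\omega$. A phase with $R\ge\sqrt K$ cannot end, so $R\le2\sqrt K$ throughout.

Define the sampling noise of period $k$ as $\xi_k=-\bar a_k-\mathbb E\nabla f_k(X)$, and let $m_k$ be the mean then in use. Expectations within a period are conditional on its state and shift. Call period $k$ **steep** if $|g_{s_i}(f_k+\psi_y)|>1$ for some $0\le i\le d$. An epoch is steep if one of its periods is.

**Lemma 4.1.** *With probability at least $1-T^{-2}$, all of the following hold.*

- **(E1)** *If period $k$ uses $s_i$, then $|\hat g_i-g_{s_i}(f_k+\psi_y)|\le\ell^{-23}$.*
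- **(E2)** *Over every interval of periods, $|\sum_k\xi_k\cdot m_k|\le\ell^2R_0$, and the realized value is within $\ell\sqrt T$ of the sum of its conditional means.*
- **(E3)** *Among any $\ell^2$ successive completed steep epochs, at least one ends in a restart.*

We denote this event by $\mathcal E$.

**Lemma 4.2.** *Whenever a candidate is formed, $|\omega'/\omega-1|\le\tau$ and $|y'-y|\le\ell^{-10}\eta\omega$. On $\mathcal E$, for every $\delta\ge0$, a phase with $R\ge K\delta$ has at most $S(\delta)$ restarts.*

## 5 BIDDING PERFORMANCE

### 5.1 Advertising Performance

For $\bar x\in\Lambda$, put

$$Z_k(\bar x)=\mathbb E[X\cdot\nabla f_k(X)]+\bar a_k\cdot\bar x+\xi_k\cdot m_k .$$

By (3) and (E2), sums of these quantities control the loss. The next lemma holds whether or not the guess $R$ is correct.

**Lemma 5.1.** *On $\mathcal E$, take any block of consecutive completed epochs in one phase, with initial anchor $y_a$ and final anchor $y_b$. For all $\bar x\in\Lambda$,*

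$$\sum_kZ_k(\bar x)\le\frac{|y_a-\bar x|^2-|y_b-\bar x|^2}{2\theta\eta}+\ell^{48}R .$$

A restart stays close to the anchor, so it costs only $\ell^{O(1)}/R$. This is why $S$ shocks cost $\sqrt S$ and not $S$.

**Theorem 5.2.** *In the model of Section 2, with probability at least $1-T^{-2}$, Algorithm 1 satisfies $\mathrm{Loss}(t)\le L\ell^{55}\mathcal R$ for all $t\le T$, where*

$$\mathcal R=\inf_{\delta\ge0}\Big\{\sqrt T+\frac TK\sqrt{1+S(\delta)}+T\delta\Big\}.$$

Since $S(0)\le K-1$, we always have $\mathcal R\le2T/\sqrt K$.

### 5.2 Constraint Maintenance

**Theorem 5.3.** *(a) Suppose every period admits a randomized rule whose expected excess is at most $-4/L$ in every coordinate. On $\mathcal E$, every coordinate of $\sum_{i\le t}a_i$ is at most $\ell^{55}\mathcal R$, for all $t$.*

*(b) Suppose $L\min_k\rho_k\ge1$. Modify Algorithm 1 to abstain permanently once a period begins with less than $n$ of the budget left. Then the budget is never exceeded. With probability at least $1-T^{-2}$, $\mathrm{Loss}(T)\le L\ell^{55}\mathcal R+Ln$.*

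The rules in (a) need not be known to the controller.

### 5.3 Limits of Any Tracker

**Theorem 5.4.** *There is an absolute constant $c>0$ with the following property. Let $d=1$, $L\ge1$, $\delta\ge0$ and $S\in\{0,\dots,K-1\}$. For every policy, there are a constant plan and a market sequence with $S(\delta)\le S$ such that*

$$\mathbb E\,\mathrm{Loss}(T)\ge c\Big(\sqrt T+\frac TK\sqrt{1+S}+T\min\{\delta,K^{-1/2}\}\Big).$$

*This holds even if the policy is given $P_k$ and all auction records of period $k$ when that period ends.*

The loss never exceeds $T(1+dL)$, so Theorem 5.2 also bounds its expectation. The two theorems therefore match up to a factor $O(L\ell^{55})$.

## 6 RELATED WORKS

**Optimization-based works:** The bid formula comes from linear programming duality [1, 17]. Balseiro *et al.* [2] learn a spending plan from one historical trace. Stradi *et al.* [15] obtain $\tilde O(\sqrt T)$ regret against a given plan in arbitrarily changing markets. Both use feedback after every auction. Xu *et al.* [16] obtain $O(\log K)$ regret with $K$ batches. Their setting has stationary, smooth demand, individually observed orders, and some postponed decisions.

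**Learning-based works:** Our drift measure follows Besbes *et al.* [5]. Pacing against a moving benchmark with per-auction feedback is studied in [9, 12], and pricing against a single drifting value in [13].

The closest earlier rate is that of Duchi *et al.* [8]. For a fixed nonsmooth objective, their randomized smoothing gives optimization error of order $1/K+1/\sqrt T$, up to dimension factors. This is the counterpart of our stationary case. The dependence on drift and shocks is the main new content here.

Adaptive smoothing with restarts appears in bandit convex optimization [6]. Lattimore and György [11] adapt a Gaussian covariance using smoothed Hessians. The convex objective in our proof of Lemma 3.1 is that of Gaussian variational inference [7]. Our anchor combines the proximal point method [14] with online gradient descent [18].

**Control-based works:** PID trackers are used in [17] and analyzed in [4], while [1] designs a model-based regulator. Randomizing bids to smooth a discontinuous response is an established idea, described by Karlsson [10]. We show how to shape this randomization from billing totals so as to attain the minimax rate.

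## 7 CONCLUSION

For independent, bounded second-price auctions, we have determined the minimax loss of following a plan from periodic totals, up to a factor polynomial in $d$ and $\log T$. Sampling noise, shocks and drift contribute additively.

Three questions remain. The exponent $55$ has not been optimized. Our bound charges every non-shock period at the same drift level, and we do not know whether the sum of the actual drifts can replace $K\delta$. Finally, the analysis does not cover competitors who react to our bids.

## A PROOFS

### A.1 Proof of Lemma 3.1

Replace $\varphi$ by $z\mapsto\varphi(m+Az)/r$. Regularity gives $A^\top A/(\eta r)\preceq H(\psi_y)\preceq 2I$. So the new function satisfies $|\nabla\varphi(z)|\le M(1+|z|)$ with $M$ moderate. Its distributional Hessian $\nabla^2\varphi$ is a positive semidefinite matrix-valued measure. Expectations involving it denote integrals of a Gaussian density against this measure.

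Let $Y=u+(I+U)z$ with $|u|,\|U\|\le\ell^{-2}$. On the region $|Y|^2>\ell$, the density of $Y$ times $1+|Y|^2$ is at most $e^{-\ell/6}$ times the density of $Y'\sim N(0,2I)$. Moreover, $\mathbb E\operatorname{tr}\nabla^2\varphi(Y')=\frac12\mathbb E[Y'\cdot\nabla\varphi(Y')]$ is moderate. Hence

$$\mathbb E\big[(1+|Y|^2)\operatorname{tr}\nabla^2\varphi(Y)\,\mathbf 1\{|Y|^2>\ell\}\big]\ \text{ is negligible.} \tag{7}$$

**(a)** On the ball of radius $\sqrt\ell$, the density ratio of $N(s,I)$ to $N(0,I)$ lies within $1\pm\ell|s|$. Integrate against $\nabla^2\varphi$ and apply (7) outside the ball.

**(b)** For symmetric $U$, define

$$F(u,U)=\mathbb E\varphi(u+(I+U)z)-\log\det(I+U).$$

Then $\nabla F(0,0)=\Gamma$. We bound the Hessian of $F$ on the ball $|(u,U)|\le2\ell^{-5}$, which contains the step.

Write $M_U=I+U$ and $\bar H=\mathbb E\nabla^2\varphi(Y)$. On $|Y|^2\le\ell$, the density of $Y$ is within a factor $1\pm O(\ell^{-3})$ of the standard one. With (7), this gives

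$$0.9I\preceq\bar H\preceq1.1I,\qquad\mathbb E[|z|^2\operatorname{tr}\nabla^2\varphi(Y)]\le3d\ell\le\ell^2/100 .$$

In direction $(\dot u,\dot U)$, the first term of $F$ has second derivative

$$\mathcal Q=\mathbb E\big[(\dot u+\dot Uz)^\top\nabla^2\varphi(Y)(\dot u+\dot Uz)\big]\ge0 .$$

Any positive semidefinite quadratic form $\mathsf q$ satisfies $\frac12\mathsf q(\alpha)-\mathsf q(\beta)\le\mathsf q(\alpha+\beta)\le2\mathsf q(\alpha)+2\mathsf q(\beta)$. Thus

$$0.45|\dot u|^2-\tfrac{\ell^2}{100}|\dot U|^2\le\mathcal Q\le2.2|\dot u|^2+\tfrac{\ell^2}{50}|\dot U|^2 .$$

In particular, $\mathcal Q\ge10\ell^{-2}\mathcal Q\ge4.5\ell^{-2}|\dot u|^2-0.1|\dot U|^2$. The log-determinant contributes between $0.9|\dot U|^2$ and $1.1|\dot U|^2$. Therefore $\ell^{-2}I\preceq\nabla^2F\preceq\ell^2I$.

Let $\mathcal H$ be the average of $\nabla^2F$ along the step. At the end of the step,

$$\nabla F=(I-\ell^{-2}\mathcal H)\Gamma-\ell^{-2}\mathcal H(\tilde\Gamma-\Gamma),\qquad\text{so}\qquad|\nabla F|\le(1-\ell^{-4})\varepsilon+\ell^{-8}.$$

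The new residual is $(M_U\nabla_uF,\ \Xi)$, where $\Xi=M_U\bar HM_U-I$. Integration by parts shows that $\nabla_UF$ is the symmetric part of $\bar HM_U-M_U^{-1}=M_U^{-1}\Xi$. In an eigenbasis of $M_U$, each entry of $\Xi$ is therefore the corresponding entry of $\nabla_UF$ times the harmonic mean of two eigenvalues. So the new residual has norm at most

$$\|M_U\|\,|\nabla F|\le(1+2\ell^{-5})\big((1-\ell^{-4})\varepsilon+\ell^{-8}\big)\le\varepsilon-\ell^{-7}/2.\qquad\square$$

### A.2 Proof of Lemma 3.2

Let $\varphi=f+\psi_y$ and $x=m+Az$. Since $H(f)\succeq0$, we have $H(\psi_y)\preceq2I$. Hence the standard deviation $\sigma_j$ of $x_j$ satisfies $\sigma_j\le\|A\|\le3\eta\omega_0\le3\ell^{-3}$.

Put $\zeta=H(\varphi)^{-1}g(\varphi)$, so that $|\zeta|\le2\varepsilon$. By (5) and the invertibility of $A$,

$$\mathbb E[\nabla\varphi(x)(1-\zeta\cdot z)]=0 .$$

Fix $j$. Reflecting this coordinate if necessary, assume $m_j\le1/2$. The face $x_j=1$ then contributes negligibly. Let $t=m_j/\sigma_j$, and let $\gamma$ and $\bar\Phi$ be the standard normal density and upper tail.

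In coordinate $j$ of the identity, $f$ contributes at most $2$ in absolute value. The quadratic contributes $p_j-(A\zeta)_j/\eta$, where in this proof $p_j$ is the $j$th coordinate of $p$. So for some $|\zeta'|\le2\varepsilon$,

$$\big|\kappa\big(\bar\Phi(t)+\zeta'\gamma(t)\big)-p_j\big|\le\omega_0. \tag{8}$$

There are three cases.

- If $t<0$, the first term is at least $\kappa/4$, while $p_j<0$. This contradicts (8), so $m\in\Lambda$.
- If $0\le t\le\sqrt\ell$, then $\gamma(t)\le(1+t)\bar\Phi(t)$ shows that the first term is at least $\kappa\gamma(t)/(4\sqrt\ell)$. Also $p_j\le m_j/\eta\le3\sqrt\ell\,\omega_0$. Thus $|p_j|\le3\sqrt\ell\,\omega_0$ and $\kappa\gamma(t)\le16\ell\omega_0$.
- If $t>\sqrt\ell$, both the first term and $\kappa\gamma(t)$ are negligible, and the same two bounds hold.

It follows that $|p|\le\ell\omega_0$. Row $j$ of $\mathbb E[\nabla\varphi(x)z^\top]=rA^{-\top}H(\varphi)$ has norm at most $2+\sigma_j/\eta+\kappa\gamma(t)\le17\ell\omega_0$. Hence $r\|A^{-1}\|\le34\sqrt d\,\ell\omega_0\le\ell^2\omega_0$.

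For a fresh state, the objective separates into $d$ smooth coercive problems in $(m_j,A_{jj})$, so a minimizer exists. Its first-order conditions and separability give $\Gamma(\psi_y)=0$. Taking $f=0$ above proves regularity. For any market function, (5) and Bessel's inequality give

$$|\Gamma(f+\psi_y)|\le\sqrt d\,\|A\|/r\le\sqrt{2d}/\omega_0\le\varepsilon.\qquad\square$$

### A.3 Proof of Lemma 3.3

Condition (R1) gives $A^\top A\preceq2\eta rI$, which bounds $\|A\|$. Conditions (R2) and (R3) give $|Q|\le\|A^{-1}\||A^\top Q|\le\omega_0$. Next,

$$2d\ge\operatorname{tr}H(W)=\frac\kappa r\sum_j\sigma_j\Big[\gamma\Big(\frac{m_j}{\sigma_j}\Big)+\gamma\Big(\frac{1-m_j}{\sigma_j}\Big)\Big].$$

We have $\sigma_j\ge1/\|A^{-1}\|$, and $\bar\Phi\le2\gamma$ on $[0,\infty)$. So $\mathbb P(m+Az\notin\Lambda)\le4dr\|A^{-1}\|/\kappa\le(\ell T)^{-172}$. By Cauchy–Schwarz, the probability under shift $s$ is at most $2(\ell T)^{-86}$. A second application gives (6).

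Two market functions as in the statement differ at $x$ by at most $(d+2)R/K+2\,\mathrm{dist}_1(x,\Lambda)$. By (6), the $L^2$ norm of their difference is at most $(d+2)R/K+2(\ell T)^{-20}$. By (5) and Bessel's inequality, $g_s$ and $\Gamma$ change by at most $\sqrt2/r$ times this norm. By (4), this is at most $\ell^{-21}$. $\square$

### A.4 Proof of Lemma 4.1

Given the state and shift, the $n$ excess vectors of a period are independent. By Hoeffding's inequality, $|\xi_k|\le\ell/(4\sqrt n)$ for all $k$, except with negligible probability. By (6), the projection changes the mean of $\nabla f_k$ by at most $(\ell T)^{-39}$. Multiplying by $\|A\|/r\le2\sqrt{2n}/\omega_0$ gives (E1).

The sum $n\sum_k\xi_k\cdot m_k$ has at most $T$ martingale increments, each bounded by $2d$. The centered values are martingale increments bounded by $1$. Azuma's inequality, a union bound over intervals, and $\sqrt T\le nR_0$ give (E2).

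Whether an epoch is steep is determined before its order is drawn. In a steep epoch, fix a steep period and an offending index $i$. That period receives $s_i$ with probability $1/(d+2)$.

If it does, (E1) gives $|\hat g_i|>1/2$. But $|\hat\Gamma|\le2\varepsilon$ would imply $|\hat g_i|\le2\varepsilon+2h$, so the epoch restarts. The probability that some $\ell^2$ successive steep epochs all miss their offending assignments is at most $K(1-\frac1{d+2})^{\ell^2}$, which is negligible. $\square$

### A.5 Proof of Lemma 4.2

Since $\tau|p|\le\omega$, every $|p_i|\le2\omega/\tau$. Hence $|y'-y|\le2(d+2)\theta\eta\omega/\tau\le\ell^{-10}\eta\omega$. Also $|u|\le2\ell^{-5}$, so $|p'-p|\le\omega$ and $\tau|p'|\le(1+\tau)\omega$. This proves the first assertion.

Now assume $\mathcal E$ and $R\ge K\delta$. Call an epoch starting in period $k$ *calm* if $\delta_{k+1},\dots,\delta_{k+d+2}\le\delta$, where we set $f_{K+1}=f_K$. We claim that if a calm epoch starts tuned for $f_k$, then it is accepted and ends tuned for $f_{k+d+2}$. Let $\varphi=f_k+\psi_y$.

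*Measurement.* By (E1) and Lemma 3.3, $|\hat g_i-g_{s_i}(\varphi)|\le\ell^{-20}$ for all $i$. By Lemma 3.1(a), each column of $\hat H-H(\varphi)$ has norm at most $3\ell h+2\ell^{-20}/h\le4\ell^{-9}$. Thus $|\hat\Gamma-\Gamma(\varphi)|\le\ell^{-8}$, and a candidate is formed. Symmetrizing $\hat H$ does not increase the error.

*Residual.* By Lemma 3.1(b), updating $(m,A)$ brings the residual to at most $\varepsilon-\ell^{-7}/2$. Updating $y$ changes it by at most $\|A'\||y'-y|/(\eta r)\le2\ell^{-10}$. Updating $\omega$ multiplies $(g,H)$ by a factor within $1\pm3\tau$, which changes the residual by at most $\ell^{-12}$. So the candidate has

$$|\Gamma(f_k+\psi_{y'})|\le\varepsilon-\ell^{-7}/4. \tag{9}$$

Lemma 3.2 gives (R1) and (R2). Then $\tau|p'|\le\omega_0$, so $\omega'\le\omega_0$.

*Backlog.* For $i\le d$ we have $|\hat g_i|\le2\varepsilon$. Since $|s_{d+1}|\le\ell^{-2}$, Lemma 3.1(a) gives $|\hat g_{d+1}-s_{d+1}|\le2\varepsilon+4\ell^{-3}$. Therefore

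$$|A^\top Q'|/r=\Big|-s_{d+1}+\sum_i\hat g_i\Big|\le2(d+2)\varepsilon+4\ell^{-3}\le\ell^{-2}/2 .$$

Passing to $A'$ and $r'$ costs a factor less than $2$. So (R3) holds, and the candidate is accepted. Lemma 3.3, applied to the new state, and (9) complete the claim.

Fresh states are tuned for every market. Hence each stretch from a fresh state through the next restart contains an epoch that is not calm. Each index with $\delta_k>\delta$ spoils at most one epoch, so there are at most $S(\delta)$ restarts. $\square$

### A.6 Proof of Lemma 5.1

Write $D_k=\mathbb E[\nabla f_k(X)\cdot(X-m)]$. The definition of $\xi_k$ gives

$$Z_k=D_k-\bar a_k\cdot(m-\bar x).$$

We use the potential

$$\Psi=\frac{|y-\bar x|^2}{2\theta\eta}-Q\cdot(m-\bar x).$$

For any vector $J$, the point $y'=\Pi(y-\theta\eta J)$ satisfies

$$J\cdot(y-\bar x)\le\frac{|y-\bar x|^2-|y'-\bar x|^2}{2\theta\eta}+\frac{\theta\eta}2|J|^2. \tag{10}$$

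**Restarted epochs.** Here $|J|\le2\omega_0$, $|m-y|\le\ell\eta\omega_0$, $D_k\le3d\eta\omega_0$, and the new backlog is zero. Since $-\sum\bar a_k=J-Q$, inequality (10) gives

$$\sum_kZ_k\le\Psi-\Psi'+3\ell\eta\omega_0^2. \tag{11}$$

**Accepted epochs.** Suppose period $k$ uses $s=s_i$. Let $x=m+A(s+z)$ and $\varphi=f_k+\psi_y$, and put

$$G_k=\mathbb E[\nabla\varphi(x)\cdot(x-m)]=r\big(\operatorname{tr}H_s(\varphi)+s\cdot g_s(\varphi)\big).$$

We have $-\bar a_k=\chi_i-\mathbb E\nabla W(x)-p_i$, together with three estimates.

- By (6), $D_k\le\mathbb E[\nabla f_k(x)\cdot(x-m)]+r$.
- Since $\nabla W(x)\cdot(x-\bar x)\ge0$, we have $-\mathbb E\nabla W(x)\cdot(m-\bar x)\le\mathbb E[\nabla W(x)\cdot(x-m)]$.
- We have $-p_i\cdot(m-\bar x)=-p_i\cdot(y-\bar x)-\eta|p_i|^2+p_i\cdot As$, where $p_i\cdot As\le\mathbb E[(x-y)\cdot(x-m)]/\eta$.

Adding them gives

$$Z_k\le G_k+r+\chi_i\cdot(m-\bar x)-p_i\cdot(y-\bar x)-\eta|p_i|^2 .$$

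Now sum over the epoch. The terms in $\chi_i$ total

$$Q'\cdot(m'-\bar x)-Q\cdot(m-\bar x)-Q'\cdot Au .$$

Condition (R3) for the new state and $r'\le2r$ give $|Q'\cdot Au|\le r$. Apply (10) with $J=-\sum_ip_i$. Its last term is at most $\frac\eta2\sum_i|p_i|^2$. As $p_0=p$, we obtain

$$\sum_kZ_k\le\Psi-\Psi'+\Big[\sum_kG_k+(d+3)r\Big]-\frac\eta2|p|^2. \tag{12}$$

**The bracket in a steep epoch.** Acceptance gives $|\hat g_0|\le2\varepsilon$. For the corresponding report, $g(\psi_y)=\hat g_0+A^\top\bar a/r$. By (R1) and Lemma 3.1(a) with $f=0$, we have $H_s(\psi_y)\preceq3I$ and $r|g_s(\psi_y)|\le r+\sqrt d\|A\|$.

The contribution of $f_k$ to $G_k$ is at most $3d\eta\omega_0$. Thus $G_k\le8d\eta\omega_0^2$, and the bracket is at most $\ell^2\eta\omega_0^2$.

A phase has at most $2R^2$ restarts. By (E3), it has at most $3\ell^2R^2$ accepted steep epochs. Their brackets and the last terms of (11) total at most $4\ell^4R^2\eta\omega_0^2=4\ell^{26}R$.

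**The bracket in any other accepted epoch.** In each period, $|g_{he_i}(\varphi)-g(\varphi)|\le2$ for all $i$. Lemma 3.1(a) then gives $H_{ii}(\varphi)\le5/h$, and hence $\operatorname{tr}H_s(\varphi)\le6d/h$ for $|s|\le\ell^{-2}$. It follows that $G_k\le7dr/h$, so the bracket is at most $\ell^{12}\eta\omega^2$.

Step 5 gives $\omega'^2\le\omega_{\min}^2+(1-\tau)\omega^2+\tau^2|p'|^2$. Summing over the starting states of a run of $j$ consecutive accepted epochs,

$$\sum\omega^2\le\tau^{-1}(\omega_0^2+j\omega_{\min}^2)+\tau\sum|p|^2 .$$

After multiplication by $\ell^{12}\eta$, the last term is absorbed by the negative terms in (12). There are at most $3R^2$ maximal runs, and $K\omega_{\min}^2=R^2\omega_0^2/4$. So what remains is at most $4\ell^{25}R^2\eta\omega_0^2=4\ell^{47}R$.

Finally, telescope $\Psi$ and use $|Q\cdot(m-\bar x)|\le\sqrt d\,\omega_0$ at both ends. $\square$

### A.7 Proof of Theorem 5.2

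Work on $\mathcal E$ and fix $\delta\ge0$. By Lemma 4.2, a phase with $R\ge\sqrt{S(\delta)}+K\delta$ never ends. The guesses of all phases therefore satisfy

$$\sum R\le2R_0+4\big(\sqrt{S(\delta)}+K\delta\big).$$

Since $nR_0\le n+\sqrt T$ and $\delta$ is arbitrary, $n\sum R\le6\mathcal R$.

Suppose $t$ ends an epoch. Let $\bar x\in\{0,1\}^d$ indicate the positive coordinates of $\sum_{i\le t}a_i$. By (3) and (E2),

$$\mathrm{Loss}(t)\le nL\Big(\sum_{k\le t/n}Z_k(\bar x)+\ell^2R_0\Big)+\ell\sqrt T .$$

As $1/(\theta\eta)=\ell^{52}R$, Lemma 5.1 bounds each phase's share of the sum by $\ell^{53}R$.

For general $t$, at most $(d+2)n$ auctions follow the last completed epoch. Each adds at most $1+dL$ to the loss. The total is at most $L\ell^{55}\mathcal R$. $\square$

### A.8 Proof of Theorem 5.3

**(a)** The margin gives $f_k(x)\ge4\|x\|_1/L$ on $\Lambda$, while $f_k(0)\le1/L$. By convexity, $x\cdot\nabla f_k(x)\ge(4\|x\|_1-1)/L$. Regularity gives $\mathbb E|X-y|\le2\ell^{-2}$. Hence $\mathbb E[X\cdot\nabla f_k(X)]\ge0$ whenever $|y|\ge1/3$.

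Each phase starts at $y=0$, and the anchor moves by less than $\ell^{-1}$ per epoch. Consider a maximal stretch of epochs that all start with $|y|\ge1/3$. Its first anchor has norm at most $0.34$. Apply Lemma 5.1 with $\bar x=0$ to any initial part of the stretch. With (E2), this gives

$$|y_b|^2\le0.34^2+2\theta\eta(\ell^{48}+\ell^2)R<1/4 .$$

So $|y|\le1/2$ at all times. Consequently, projecting the anchor can only raise its coordinates. The upper faces of $\Lambda$ also contribute negligibly to $\mathbb E\nabla W$, and the lower faces contribute nonpositively.

In an accepted epoch we have $\bar a=-\chi_i+\mathbb E\nabla W+p_i$. In a restarted epoch we have $\sum\bar a=Q-J$ and $Q'=0$. In both cases, coordinatewise and up to a negligible error,

$$\sum_k\bar a_k\le Q-Q'+\frac{y'-y}{\theta\eta}.$$

This telescopes to at most $\ell^{52}R+\omega_0+1$ per phase. Summing over phases, multiplying by $n$, and adding $(d+2)n$ for the unfinished epoch proves (a).

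**(b)** A period costs at most $n$, so the budget holds. Suppose bidding stops after period $k$. The budget excess at that time is at least $n\sum_{j>k}\rho_j-n$. Its penalty is therefore at least $n(K-k)-Ln$.

By time $T$ this penalty has vanished. The benchmark has grown by at most $n(K-k)$, and the CPA excesses are unchanged. Hence $\mathrm{Loss}(T)\le\mathrm{Loss}(nk)+Ln$, and Theorem 5.2 applies. $\square$

### A.9 Proof of Theorem 5.4

It suffices to obtain each of the three terms separately. Throughout, $p^{\rm CTR}=1$ and outcomes equal their means.

**Sampling noise.** Let $\rho_k=1/2$ and $w=1$, and let $v$ be a fair bit. If $N_1$ impressions have value $1$, then value minus penalty is at most $\min\{N_1,T/2\}$. The benchmark is $T/2$. So the expected loss is at least $\mathbb E(T/2-N_1)^+=\Omega(\sqrt T)$.

**A moving market.** Let $v=1/4$ and $\rho_k=1/8$. Fix an integer $1\le M\le K$ and $0<\Delta\le1/(16\sqrt M)$. For $\mu\in[3/8,7/8]$, define a market with three price classes:

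- for each $\beta\in\{\mu+\Delta,\mu-\Delta\}$, the price is $1/(4\beta)$ with probability $\beta/2$;
- with the remaining probability $1-\mu$, the price is $1$.

Winning all of class $\beta$ costs $1/8$ and earns $\beta/8$ per auction. Hence $\mathrm{OPT}=(\mu+\Delta)/8$. The dual function satisfies

$$Lf(\lambda/L)=\frac{\lambda+(\mu+\Delta-\lambda)^++(\mu-\Delta-\lambda)^+}8+(1-\mu)\Big(\frac14-\lambda\Big)^+ .$$

So changing $\mu$ by $\Delta$ is a drift of at most $\Delta$.

Start from $\mu_0=5/8$. For $k\le M$, let $\mu_k=\mu_{k-1}\pm\Delta$ with independent fair signs. Freeze the walk after step $M$, or as soon as $|\mu_k-5/8|\ge1/8$. Period $k$ uses $\mu_k$. By Kolmogorov's inequality, the walk freezes early with probability at most $64M\Delta^2\le1/4$. It therefore makes at least $3M/4$ moves in expectation.

Let $c_+$, $c_-$ and $c_*$ be a bid's expected spends on the three classes, in increasing order of price. Then $c_\pm\le1/8$, and

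$$\mathrm{OPT}_k-\mathbb EV+\mu_k\mathbb Ea=\Delta\big(\tfrac18-c_+\big)+\Delta c_-+\big(\mu_k-\tfrac14\big)c_*\ge0. \tag{13}$$

Suppose the walk moves in period $k$. The price $1/(4\mu_{k-1})$ belongs to the first class if the move is down, and to the second if it is up. All bids of the period are independent of the direction. Whether or not a bid reaches this price, (13) is at least $\Delta/8$ with probability at least $1/2$.

Since $\mu_k$ is a martingale whose future signs are independent of the past,

$$\mathbb E\sum_k\mu_k\,n\bar a_k=\mathbb E\Big[\mu_K\sum_kn\bar a_k\Big]\le L\,\mathbb E\Big(\sum_kn\bar a_k\Big)^+ .$$

Summing (13) now gives $\mathbb E\,\mathrm{Loss}(T)\ge3nM\Delta/64$. Some realization of the walk attains this bound.

For the shock term, take $M=S+1$ and $\Delta=1/(16\sqrt M)$. At most $S$ of $\delta_2,\dots,\delta_K$ are nonzero, and the loss is $\Omega(n\sqrt{1+S})$.

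For the drift term with $\delta>0$, take $M=K$ and $\Delta=\min\{\delta,1/(16\sqrt K)\}$. Then $S(\delta)=0$, and the loss is $\Omega(T\min\{\delta,K^{-1/2}\})$. $\square$

## REFERENCES

[1] Anonymous. 2023. Advertiser-first: a Receding Horizon Bid Optimization Strategy for Large-scale Online Advertising on E-commerce Platforms. Manuscript.

[2] S. R. Balseiro, R. Kumar, V. Mirrokni, B. Sivan, and D. Wang. 2023. Robust budget pacing with a single sample. arXiv:2302.02006.

[3] S. R. Balseiro, H. Lu, and V. Mirrokni. 2023. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research* 71, 1.

[4] S. R. Balseiro, H. Lu, V. Mirrokni, and B. Sivan. 2022. Analysis of dual-based PID controllers through convolutional mirror descent. arXiv:2202.06152.

[5] O. Besbes, Y. Gur, and A. Zeevi. 2015. Non-stationary stochastic optimization. *Operations Research* 63, 5.

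[6] S. Bubeck, Y. T. Lee, and R. Eldan. 2017. Kernel-based methods for bandit convex optimization. In *STOC*.

[7] E. Challis and D. Barber. 2013. Gaussian Kullback–Leibler approximate inference. *Journal of Machine Learning Research* 14.

[8] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright. 2012. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization* 22, 2.

[9] J. Gaitonde, Y. Li, B. Light, B. Lucier, and A. Slivkins. 2023. Budget pacing in repeated auctions: Regret and efficiency without convergence. In *ITCS*.

[10] N. Karlsson. 2020. Feedback control in programmatic advertising: The frontier of optimization in real-time bidding. *IEEE Control Systems* 40, 5.

[11] T. Lattimore and A. György. 2023. A second-order method for stochastic bandit convex optimisation. In *COLT*.

[12] B. Lucier, S. Pattathil, A. Slivkins, and M. Zhang. 2024. Autobidders with budget and ROI constraints: Efficiency, regret, and pacing dynamics. In *COLT*.

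[13] R. Paes Leme, B. Sivan, Y. Teng, and P. Worah. 2021. Learning to price against a moving target. In *ICML*.

[14] R. T. Rockafellar. 1976. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization* 14, 5.

[15] F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti, and C. Kroer. 2025. No-regret learning under adversarial resource constraints: A spending plan is all you need! arXiv:2506.13244.

[16] H. Xu, P. W. Glynn, and Y. Ye. 2024. Online linear programming with batching. arXiv:2408.00310.

[17] X. Yang, Y. Li, H. Wang, D. Wu, Q. Tan, J. Xu, and K. Gai. 2019. Bid optimization by multivariable control in display advertising. In *KDD*.

[18] M. Zinkevich. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.
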